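# Tuning the Frame to the Number of Terms: Monoscale Ridgelets and Images with Polygonal Edges

Claude

*Autonomous unpublished manuscript*

The monoscale ridgelet frame of Candès has a base scale which is chosen according to the number $m$ of terms to be kept. Curvelets later gave a better rate for curved edges with one frame for all $m$. We ask whether letting the frame depend on $m$ can ever improve the exponent of approximation.

It can. For piecewise $C^4$ images on polygons with a bounded number of vertices, thresholding in a tight monoscale ridgelet frame gives a squared error of order $m^{-4}$, up to a logarithmic factor, and this exponent is optimal. The optimal worst-case rate for a frame independent of $m$ is exactly $m^{-3}$. The lower bounds cover every selection of $m$ terms from the canonical expansion in any frame, with constants depending only on the ratio of the frame bounds. The separation also holds for best $m$-term approximation in orthonormal bases. Up to logarithms, we characterize the error curves that a frame can achieve on triangles. We also find both exponents for simplices in $\mathbb R^d$, and they differ exactly when $d$ is even.

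**Key Words and Phrases.** Edges. Corners. Monoscale ridgelets. Curvelets. Frames. Thresholding. Nonlinear approximation. Uncertainty principle.

## 1 Introduction

Candès [2] approximates an image by thresholding its expansion in local ridgelets of a common length $2^{-s}$. The length is chosen after the number of terms is known, but before the image is seen. Once curvelets [4] were available, this dependence looked like a defect of an early construction. This paper shows that on a simple class of images it gives a rate which no single frame can reach.

### 1.1 The problem of corners

Fix $d\ge2$ and $r>d+1$. Our model is
$$\mathcal F^r=\{g1_K:\ K\subset[0,1]^d\text{ a simplex},\ g\text{ real},\ \|g\|_{C^r(\mathbb R^d)}\le1\}.$$
It contains the indicator functions $1_K$. The main case is $d=2$, where $K$ is a triangle.

Let $\Psi=(\psi_i)$ be a frame of $L_2(\mathbb R^d)$ or of $L_2[0,1]^d$, with bounds $A\le B$ and canonical dual $(\tilde\psi_i)$. Write $\Psi f=(\langle f,\psi_i\rangle)_i$ and $f_I=\sum_{i\in I}\langle f,\psi_i\rangle\tilde\psi_i$. For a sequence $b$, let $T_m(b)$ be the sum of the $|b_i|^2$ after the $m$ largest have been removed. Then
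$$T_{m+m'}(b+b')^{1/2}\le T_m(b)^{1/2}+T_{m'}(b')^{1/2},\qquad T_m(b)\le m^{1-2/p}\|b\|_p^2\quad(0<p<2).\tag{1.1}$$

**Upper bounds** will be stated for $T_m(\Psi f)$. Keeping the $m$ largest coefficients gives a squared error of at most $A^{-1}T_m(\Psi f)$. By (1.1), the bounds extend to sums of boundedly many elements of $\mathcal F^r$, and hence to polygons with a bounded number of vertices.

**Lower bounds** will be stated for
$$\mathcal E_m(\Psi)=\sup_K\ \inf_{|I|\le m}\|1_K-(1_K)_I\|_2^2,$$
where $K$ runs over the simplices in $[0,1]^d$. Any rule for selecting the terms is allowed. In an orthonormal basis, $\mathcal E_m$ is the worst squared error of best $m$-term approximation.

### 1.2 Ridgelets, curvelets and lower bounds

Ridgelets are optimal for a jump along one full line [3]. Curvelets and shearlets give the rate $m^{-2}$, up to logarithms, for piecewise $C^2$ edges, corners included [4, 16]. As far as we know, this is the best rate previously established for thresholding polygonal images in a frame. The $\alpha$-curvelets of [13] interpolate between ridgelets and wavelets. The closest result to ours is due to Schäfer [18], who obtains the rate $m^{-\min(1/\alpha,r)}$, up to logarithms, for a straight edge without corners. There, decreasing $\alpha$ only helps. Corners change this.

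Optimization over all orthonormal bases goes back to Kashin [14]; see also [6, 19], and [15] for frames. The usual lower bounds rest on large hypercubes inside the class. They give no polynomial bound for triangles, which form a six-parameter family. Recent criteria for Riesz dictionaries use almost orthogonal sets or directional moments [11]. Our lower bound is of a different type, since it couples the errors at two values of $m$.

### 1.3 Localized ridgelets

We use tight, band-limited frames, built as in [4, 12, 13], but with a freely prescribed length at each frequency. Our convention is $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

A *window* is a compactly supported function with $|\partial^\alpha u|\le C^{1+|\alpha|}(\alpha!)^{3/2}$. This Gevrey class contains partitions of unity and is stable under products and composition with analytic maps. The Fourier transform of a window is $O(e^{-c|x|^{2/3}})$ [17].

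Choose real windows $U_1$ and $U$, supported in $\{|\xi|\le2\}$ and $[1/2,2]$ respectively, with
$$U_1(\xi)^2+\sum_{\lambda=2,4,8,\dots}U(|\xi|/\lambda)^2=1.$$
For each dyadic $\lambda\ge2$ choose a length $L=L_\lambda\in[1/\lambda,1]$, and put $\delta=1/(\lambda L)$. Let $\omega$ run through a maximal $\delta/4$-separated subset of the unit sphere. Take a real window $\chi$ equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$, and set
$$\chi_\omega(\xi)=\chi\Big(\frac{\xi/|\xi|-\omega}{\delta}\Big),\qquad W_{\lambda,\omega}(\xi)=U(|\xi|/\lambda)\,\frac{\chi_\omega(\xi)}{(\sum_{\omega'}\chi_{\omega'}(\xi)^2)^{1/2}}.$$
Let $D_\omega=\mathrm{diag}(\lambda,1/L,\dots,1/L)R_\omega$, where $R_\omega$ is a rotation taking $\omega$ to $\mathbf e_1$. Define
$$\psi_{\lambda,\omega,k}(x)=(\lambda L^{1-d})^{1/2}\phi_{\lambda,\omega}(D_\omega x-k),\qquad \hat\phi_{\lambda,\omega}(\zeta)=W_{\lambda,\omega}(D_\omega^T\zeta),\qquad k\in\mathbb Z^d,\tag{1.2}$$
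and add the integer translates of the inverse Fourier transform of $U_1$.

Each $\hat\phi_{\lambda,\omega}$ is supported in $\{1/4\le\zeta_1\le2,\ |\zeta'|\le1\}\subset(-\pi,\pi)^d$, where $\zeta=(\zeta_1,\zeta')$. Parseval's identity in $k$ therefore shows that the system is a tight frame with $A=B=1$. The $\hat\phi_{\lambda,\omega}$ are windows with uniform constants. Indeed, for $\xi=D_\omega^T\zeta$, the vector $R_\omega(\xi/|\xi|-\omega)/\delta$ is an analytic function of $(\zeta,\delta)$ on $\zeta_1>0$, including at $\delta=0$.

The **monoscale frame** $\Psi_s$ is given by $L_\lambda=\max(1/\lambda,2^{-s})$. It consists of wavelets up to frequency $2^s$ and of ridgelets of length $2^{-s}$ beyond it. The choice $L_\lambda=\lambda^{-\alpha}$ gives $\alpha$-curvelets.

### 1.4 Achievements

Constants in upper bounds depend only on $d$, $r$ and the windows. Constants in lower bounds depend only on $d$ and $B/A$.

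**Theorem 1.1** *Let $d=2$ and $r>3$.*

*(a) If $s\ge1$ and $m\ge Cs^{10}2^s$, then $T_m(\Psi_sf)\le C\,2^{-s\min(r,4)}$ for all $f\in\mathcal F^r$.*

*(b) Every frame obeys $\mathcal E_m\ge c\,m^{-4}$ for all $m\ge1$.*

*(c) For every frame and every $m\ge1$, the bound $\mathcal E_n\ge c\,n^{-3}$ holds for $n=m$ or for $n=m^2$.*

*(d) The frame with $L_\lambda=\lambda^{-1/3}$ obeys $T_m(\Psi f)\le C\,m^{-3}$ for all $m\ge1$ and $f\in\mathcal F^r$.*

Thus monoscale ridgelets attain $m^{-\min(r,4)}$ up to a logarithmic factor. For $3<r\le4$ this is the rate of $C^r$ images without edges, and no fixed frame attains it.

Here is an informal explanation. At frequency $\lambda$, an edge has energy $\lambda^{-1}$, carried by $1/L$ coefficients. A corner has energy $\lambda^{-2}$, carried by $\lambda L$ coefficients. A squared error $\epsilon$ requires resolving edges up to $\lambda=1/\epsilon$, but corners only up to $\lambda=\epsilon^{-1/2}$. The length $L=\epsilon^{1/4}$ balances the two costs. A fixed frame, however, must use the same elements for edges at accuracy $\lambda^{-1}$ and for corners at accuracy $\lambda^{-2}$.

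The next theorem says that this conflict is the only constraint. Put $N_\Psi(\epsilon)=\min\{m\ge1:\mathcal E_m(\Psi)\le\epsilon\}$.

**Theorem 1.2** *Let $d=2$. Every frame obeys*
$$N_\Psi(\epsilon)\,N_\Psi(\epsilon^2)\ge c/\epsilon,\qquad 0<\epsilon\le1.$$
*Conversely, let $N:(0,1]\to[1,\infty)$ be nonincreasing, with $N(\epsilon)N(\epsilon^2)\ge1/\epsilon$ for all $\epsilon$. Then there is a tight frame with $T_m(\Psi1_K)\le C\epsilon$ for all triangles $K\subset[0,1]^2$, all $\epsilon\in(0,1]$, and all $m\ge CN(\epsilon)\log^{10}(2/\epsilon)$.*

In higher dimensions the answer depends on parity.

**Theorem 1.3** *Let $d\ge3$, $r>d+1$ and $a=(d+1)/(d-1)$.*

*(a) The frame with $L_\lambda=\lambda^{-1/(d+1)}$ obeys $T_m(\Psi f)\le Cm^{-a}$ on $\mathcal F^r$. For every frame and every $m\ge1$, the bound $\mathcal E_n\ge c\,n^{-a}$ holds for $n=m$ or for $n=m^d$.*

*(b) If $d$ is odd, every frame obeys $\mathcal E_m\ge c\,m^{-a}$ for all $m\ge1$.*

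*(c) If $d$ is even, every frame obeys $\mathcal E_m\ge c\,m^{-d/(d-2)}$ for all $m\ge1$. For each $m\ge2$, some frame (1.2) obeys $T_m(\Psi f)\le C(\log m)^Cm^{-d/(d-2)}$ on $\mathcal F^r$.*

Section 2 estimates the coefficients of a polytope at one frequency. Section 3 proves the inequality behind all the lower bounds, and Section 4 deduces the three theorems. Section 5 treats orthonormal bases and the original frame of [2].

## 2 Representation of flat singularities

Fix $\lambda\ge1$, $L\in[1/\lambda,1]$ and a small constant $c_0>0$, and keep the notations $\delta$ and $D_\omega$. Let $\omega$ run through a $c_0\delta$-separated set of unit vectors, and $k$ through $\mathbb Z^d$. We call $(\psi_{\omega,k})$ a family of *$(\lambda,L)$-plates* if
$$\operatorname{supp}\hat\psi_{\omega,k}\subset\{c_0\lambda\le\omega\cdot\xi\le\lambda/c_0,\ |\xi^\perp|\le1/(c_0L)\},\tag{2.1}$$
$$|\psi_{\omega,k}|\le C(\lambda L^{1-d})^{1/2}\rho_{\omega,k},\qquad\rho_{\omega,k}(x)=\exp(-c_0|D_\omega x-k|^{1/2}).\tag{2.2}$$
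Here $\xi^\perp$ is the component of $\xi$ orthogonal to $\omega$. Each layer of (1.2) is such a family.

We say that a sequence $b$ has *size $(n,E)$* if
$$\sum_i|b_i|^p\le\Gamma_p\,n\,(E/n)^{p/2}\quad\text{for all }0<p<1,\qquad\Gamma_p=Cp^{-2d}(1-p)^{-d}.\tag{2.3}$$
Such a sequence behaves like $n$ equal entries of total energy $E$.

**Theorem 2.1** *Let $K$ be a convex polytope in a fixed ball, with a bounded number of faces, and let $g$ be real with $\|g\|_{C^r}\le1$. For $1\le j\le d$ put*
$$q=d-j,\qquad n_j=L^{-q}(\lambda L)^{j-1}.$$
*The coefficient sequence of $g1_K$ in a family of $(\lambda,L)$-plates is the sum of a remainder of size $(\lambda^d,\lambda^{-2r})$ and, for each $j$ and each dyadic $1\le\nu\le\lambda$, a sequence of size*
$$\big(H^{q+1}n_j,\ H^{q-1}\nu^{-2r}\lambda^{-j}\big),\qquad H=\max(1,\nu L).\tag{2.4}$$
*If $g=1$, only $\nu=1$ occurs, and the remainder vanishes for $\lambda\ge2/c_0$.*

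The index $j$ is the codimension of a face. The proof applies the divergence theorem along chains of faces, as is customary for Fourier transforms of polytopes [1, 5].

Take a Littlewood–Paley decomposition $g=\sum_{\nu=1,2,4,\dots}g_\nu$, where $g_\nu$ is real, has spectrum in $\{|\xi|\le\nu\}$, and obeys $\|g_\nu\|_\infty\le C\nu^{-r}$. For $g=1$ take $g_1=1$. The terms with $\nu>c_0\lambda/2$ will form the remainder. In Sections 2.1 and 2.2, $\nu\le c_0\lambda/2$ is fixed.

### 2.1 Integration by parts

The function $g_\nu\psi_{\omega,k}$ has spectrum in
$$\Sigma=\{c_0\lambda/2\le\omega\cdot\xi\le2\lambda/c_0,\ |\xi^\perp|\le2H/(c_0L)\}.$$

**Lemma 2.2** *There is a constant $C_0\ge1$ with the following property. Let $u$ have spectrum in $\Sigma$, with $|u|\le\rho_{\omega,k}$. Let $v$ be a unit vector, put $t=v\cdot\omega$, and suppose that $t\ge C_0H\delta$ or $v=\omega$. Then $u=\partial_vu'$, where $u'$ has spectrum in $\Sigma$ and $|u'|\le C(\lambda t)^{-1}\rho_{\omega,k}$.*

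**Proof of Lemma.** Put $D'=\mathrm{diag}(\lambda,H/L,\dots,H/L)R_\omega$. The substitution $\xi=D'^T\zeta$ turns $\Sigma$ into a fixed cylinder on which $\zeta_1\ge c_0/2$. It also gives $v\cdot\xi=\lambda t(\zeta_1+z\cdot\zeta')$ for a vector $z$ with $|z|\le1/C_0$.

For large $C_0$, the function $\zeta_1+z\cdot\zeta'$ is bounded below on a fixed neighborhood of the cylinder. So on the cylinder, $1/(i(\zeta_1+z\cdot\zeta'))$ agrees with a window with uniform constants. Hence we may take $u'=(\lambda t)^{-1}\kappa*u$, where $|\kappa(y)|\le C(\det D')e^{-c|D'y|^{2/3}}$. Since $|D_\omega y|\le|D'y|$, we have
$$\rho_{\omega,k}(x-y)\le\rho_{\omega,k}(x)\,e^{c_0|D'y|^{1/2}}.$$
Integration against $|\kappa(y)|$ gives the bound. ∎

For a face $F$, let $t_F$ be the length of the projection of $\omega$ onto the linear space parallel to $F$. For a vertex, $t_F=0$ and $\int_F$ means evaluation.

Start from $\int_Kg_\nu\psi_{\omega,k}$. The lemma with $v=\omega$ and the divergence theorem turn it into a sum of integrals over the facets. On reaching a face $F$, stop if $t_F<C_0H\delta$. Otherwise apply the lemma with $v$ equal to the normalized projection of $\omega$, so that $t=t_F$, and pass to the facets of $F$.

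This writes the integral as a sum over a bounded number of chains $F_1\supset\dots\supset F_j$, where $F_i$ has codimension $i$. The term $b_{\omega,k}$ of a given chain vanishes unless
$$t_{F_i}\ge\delta\quad(i<j),\qquad t_{F_j}<C_0H\delta.\tag{2.5}$$
In that case
$$|b_{\omega,k}|\le C\nu^{-r}(\lambda L^{1-d})^{1/2}\lambda^{-j}\prod_{i<j}t_{F_i}^{-1}\int_{F_j}\rho_{\omega,k}.\tag{2.6}$$

### 2.2 Summing over locations and directions

Fix $\omega$ obeying (2.5) and let $F=F_j$, a face of dimension $q$. If $q\ge1$, the restriction of $D_\omega$ to the space parallel to $F$ has $q-1$ singular values equal to $1/L$. The last one is at most $1/L+\lambda t_F\le CH/L$. Hence $D_\omega F$ meets at most $CHL^{-q}$ unit lattice cubes. This also holds for $q=0$.

Let $\sigma_l$ be the measure of the part of $F$ mapped into the cube $l+[0,1)^d$. Then $\sum_l\sigma_l\le C$ and $\int_F\rho_{\omega,k}\le C\sum_l\sigma_le^{-c_0|k-l|^{1/2}}$. Subadditivity of $t\mapsto t^p$ and Hölder's inequality give
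$$\sum_k\Big(\int_F\rho_{\omega,k}\Big)^p\le Cp^{-2d}\sum_l\sigma_l^p\le Cp^{-2d}(HL^{-q})^{1-p}.\tag{2.7}$$

Next choose orthonormal coordinates in which $F_i$ is parallel to the span of $\mathbf e_{i+1},\dots,\mathbf e_d$. The caps of radius $c_0\delta/2$ about the directions $\omega$ are disjoint. If $\omega$ obeys (2.5), every $z$ in its cap satisfies $|z_{i+1}|\le2t_{F_i}$ for $1\le i<j$, and $|z_i|\le CH\delta$ for $i>j$. Summing over these $\omega$, we get
$$\sum_{\omega}\prod_{i<j}t_{F_i}^{-p}\le C\delta^{1-d}\int_{S^{d-1}}\prod_{i=2}^j|z_i|^{-p}\prod_{i>j}1_{\{|z_i|\le CH\delta\}}\,dz\le C(1-p)^{-d}H^q\delta^{1-j}.\tag{2.8}$$
For the last step, pass from the sphere to the shell $1\le|z|\le2$, enlarge the shell to $[-2,2]^d$, and integrate each coordinate separately.

Now combine (2.6)–(2.8) with the identities $L^{-q}\delta^{1-j}=n_j$ and $\lambda^{1-2j}L^{1-d+2q}=\lambda^{-j}/n_j$. The result is
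$$\sum_{\omega,k}|b_{\omega,k}|^p\le\Gamma_p\,H^{q+1}n_j\big(H^{-2}\nu^{-2r}\lambda^{-j}/n_j\big)^{p/2}.$$
Adding the chains of length $j$ gives (2.4).

### 2.3 The remainder

Every family of plates is a Bessel sequence with a uniform bound. For a single $\omega$ this follows from the Cauchy–Schwarz inequality and $\sum_k\rho_{\omega,k}\le C$. The bounds can be added over $\omega$ because the sets (2.1) have bounded overlap.

The remainder is $b_{\omega,k}=\langle u,\psi_{\omega,k}\rangle$, where $u$ is supported in $K$ and $|u|\le C\lambda^{-r}$. Choose a real function $\phi$, at least $1$ on the fixed ball, whose Fourier transform is a window supported in $\{|\xi|\le c_0/2\}$. Put $w_{\omega,k}=\exp(c_0|D_\omega^{-1}k|^{1/2})$. Since $|D_\omega^{-1}k|\le|x|+|D_\omega x-k|$, the functions $w_{\omega,k}^{1/2}\phi\,\psi_{\omega,k}$ are plates with constant $c_0/2$. Testing them against $u/\phi$ gives
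$$\sum w_{\omega,k}|b_{\omega,k}|^2\le C\lambda^{-2r}.$$
A unit cube contains $D_\omega^{-1}k$ for at most $C\lambda^d$ pairs $(\omega,k)$, so $\sum w_{\omega,k}^{-p/(2-p)}\le Cp^{-2d}\lambda^d$. By Hölder's inequality, $b$ has size $(\lambda^d,\lambda^{-2r})$. Theorem 2.1 is proved. ∎

## 3 Edges against corners

The main result of this section holds for an arbitrary frame.

**Theorem 3.1** *Let $j,j'\ge1$ be integers with $3\le j+j'\le d+1$. For every frame and all $m,m'\ge1$,*
$$\mathcal E_m\ge c\,(mm')^{-j/(j+j'-2)}\qquad\text{or}\qquad\mathcal E_{m'}\ge c\,(mm')^{-j'/(j+j'-2)}.$$

### 3.1 An uncertainty principle

The uncertainty principles of [7, 9, 10] say that one signal cannot be sparse in two incoherent systems. We need a transposed statement, in which one system cannot make two incoherent families of signals sparse. The covariance of a random vector $G$ is the operator $\mathcal C=\mathbb E[\langle\cdot,G\rangle G]$.

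**Lemma 3.2** *Let $G,G'$ be independent random unit vectors with $|\langle G,G'\rangle|\le\mu$. Suppose their covariances $\mathcal C,\mathcal C'$ are diagonal in a common orthonormal basis $(e_\xi)$, with eigenvalues $\gamma_\xi,\gamma'_\xi\le\tau$. If $T_m(\Psi G)\le B\theta^2$ and $T_{m'}(\Psi G')\le B\theta^2$ almost surely, then*
$$\frac AB\sum_\xi\gamma_\xi\gamma_\xi'\le\tau\big(\mu\sqrt{mm'}+2\theta\big).$$

**Proof of Lemma.** Normalize so that $B=1$. For random sequences $x=x(G)$ and $y=y(G')$, independence gives
$$\mathcal B(x,y):=\mathbb E\Big[\langle G',G\rangle\sum_ix_i\bar y_i\Big]=\sum_i\big\langle\mathbb E[\bar y_iG'],\ \mathbb E[\bar x_iG]\big\rangle.$$
For a scalar random variable $z$, testing against unit vectors shows that $\|\mathbb E[zG]\|^2\le\tau\,\mathbb E|z|^2$, and likewise for $G'$. Hence
$$|\mathcal B(x,y)|\le\tau\,(\mathbb E\|x\|_2^2)^{1/2}(\mathbb E\|y\|_2^2)^{1/2}.\tag{3.1}$$
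For $X=\Psi G$ and $Y=\Psi G'$, the lower frame bound gives
$$\mathcal B(X,Y)=\sum_i\langle\mathcal C'\psi_i,\mathcal C\psi_i\rangle=\sum_\xi\gamma_\xi\gamma'_\xi\sum_i|\langle e_\xi,\psi_i\rangle|^2\ge A\sum_\xi\gamma_\xi\gamma'_\xi.$$

Let $X^0$ retain the $m$ largest entries of $X$, and $Y^0$ the $m'$ largest entries of $Y$, with ties broken by index. By (3.1),
$$|\mathcal B(X,Y)-\mathcal B(X^0,Y^0)|\le|\mathcal B(X-X^0,Y)|+|\mathcal B(X^0,Y-Y^0)|\le2\tau\theta.$$
Let $p_i$ and $p_i'$ be the probabilities that $i$ is retained in $X^0$ and in $Y^0$, so that $\sum p_i\le m$ and $\sum p_i'\le m'$. Since $\mathbb E|X_i|^2\le\tau\|\psi_i\|^2\le\tau$, we have $\mathbb E|X_i^0|\le(\tau p_i)^{1/2}$, and similarly for $Y^0$. Therefore
$$|\mathcal B(X^0,Y^0)|\le\mu\sum_i\mathbb E|X_i^0|\,\mathbb E|Y_i^0|\le\mu\tau\sum_i(p_ip_i')^{1/2}\le\mu\tau\sqrt{mm'}.\qquad∎$$

### 3.2 Random thin boxes

Put $n=j+j'-1$, so that $2\le n\le d$, and let $0<h\le h_0(d)$ be small. Let $v$ be the $L_2$-normalized indicator of $[0,1/(4n)]$. Let $u$ be the $L_2$-normalized step function which takes values proportional to $(-1)^k\binom nk$ on the intervals $[k,k+1)/(n+1)$, $0\le k\le n$. Then
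$$|\hat u(t)|=C\,|1-e^{-it/(n+1)}|^{n+1}/|t|.$$
In particular $|\hat u(t)|\le C\min(1,|t|)^n$, and $\hat u$ has no zero in $(0,2]$. Define on $\mathbb R^n$
$$G_0(x)=\prod_{i\le j}h^{-1/2}u(x_i/h)\prod_{i>j}v(x_i),\qquad G_0'(x)=\prod_{i<j}v(x_i)\prod_{i\ge j}h^{-1/2}u(x_i/h).$$
These functions are thin in $j$ and $j'$ directions respectively, and share the thin direction $\mathbf e_j$.

Let $G$ be the $\mathbb Z^n$-periodization of $G_0(R^{-1}(x-y))$. Here $y$ is uniform on $[0,1]^n$, and $R$ is independent of $y$ and uniform on a small fixed neighborhood of the identity in $SO(n)$. We regard $G$ as a function on $[0,1]^d$ depending on the first $n$ variables, extended by zero outside the cube. Define $G'$ independently from $G_0'$ in the same way. The supports of $G_0$ and $G_0'$ have diameter less than $1/2$, so $G$ and $G'$ are unit vectors.

By translation invariance, both covariances are diagonal in the exponentials $e^{i\xi\cdot x}$, $\xi\in2\pi\mathbb Z^n$, on the cube, and vanish on the orthogonal complement of their span. The eigenvalues are $\gamma_\xi=\mathbb E|\hat G_0(R^{-1}\xi)|^2$, and similarly for $\gamma'_\xi$.

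**Lemma 3.3** *We have*
$$|\langle G,G'\rangle|\le Ch^{(n-1)/2},\qquad\gamma_\xi,\gamma'_\xi\le Ch^n,\qquad\sum_\xi\gamma_\xi\gamma'_\xi\ge c\,h^n.$$

**Proof of Lemma.** The intersection of the two supports lifts from the torus to a subset of the intersection of $n$ slabs of width $h$. The normals of the slabs are $R\mathbf e_1,\dots,R\mathbf e_j,R'\mathbf e_{j+1},\dots,R'\mathbf e_n$, and their determinant is at least $1/2$. So the intersection has volume at most $2h^n$. Since $|GG'|\le Ch^{-(n+1)/2}$, the first bound follows.

Next,
$$|\hat G_0(\zeta)|^2\le Ch^j\min(1,h|\zeta|)^{2n}\prod_{i>j}(1+|\zeta_i|)^{-2}.$$
The mean of the last product over the sphere $|\zeta|=t$ is at most a constant times its mean over the shell $t\le|\zeta|\le2t$, and hence at most $Ct^{j-n}$. The law of $R$ has bounded density with respect to Haar measure. Thus $\gamma_0=0$, and for $\xi\ne0$,
$$\gamma_\xi\le Ch^j\min(1,h|\xi|)^{2n}|\xi|^{j-n}\le Ch^n.$$

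For the last bound, let $\Omega$ be a sufficiently small cap about $\mathbf e_j$, of fixed radius $\varrho$. If $\xi/|\xi|\in\Omega$, the law of $z=R^{-1}\xi/|\xi|$ has a density bounded below on $\Omega$. Consider the part of $\Omega$ where
$$\varrho/(4n)\le z_i\le\varrho/(2n)\quad(i<j),\qquad|z_i|\le h/2\quad(i>j).$$
It has measure at least $ch^{n-j}$. If also $1\le h|\xi|\le2$, then $|\hat G_0(|\xi|z)|^2\ge ch^j$ on this part, and so $\gamma_\xi\ge ch^n$.

Both arguments apply to $\gamma'_\xi$, for the same $\xi$, after exchanging the roles of $i<j$ and $i>j$. At least $ch^{-n}$ lattice points satisfy $\xi/|\xi|\in\Omega$ and $1\le h|\xi|\le2$. This gives the third bound. ∎

### 3.3 Proof of Theorem 3.1

If $S$ is the frame operator, then
$$\sum_{i\notin I}|\langle f,\psi_i\rangle|^2=\langle f-f_I,Sf\rangle\le B\|f\|_2\|f-f_I\|_2.\tag{3.2}$$
Let $\kappa>0$ be small and take $h=\kappa(mm')^{-1/(n-1)}$. Suppose that $\mathcal E_m\le\kappa h^j$ and $\mathcal E_{m'}\le\kappa h^{j'}$.

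Cut the boxes on which $G$ is constant along the boundary of the unit cube, and triangulate the pieces. This writes $G$ as a combination of at most $C_1=C_1(d)$ indicators of simplices $K\subset[0,1]^d$. Each has volume at most $h^j$ and coefficient at most $Ch^{-j/2}$. By (3.2), $T_m(\Psi1_K)\le B\kappa^{1/2}h^j$. Then (1.1) gives $T_{C_1m}(\Psi G)\le CB\kappa^{1/2}$. In the same way, $T_{C_1m'}(\Psi G')\le CB\kappa^{1/2}$.

Lemmas 3.2 and 3.3 now give
$$A/B\le Ch^{(n-1)/2}\sqrt{mm'}+C\kappa^{1/4}\le C\kappa^{1/4}.$$
This is false if $\kappa$ is a small multiple of $(A/B)^4$. Hence $\mathcal E_m>\kappa h^j$ or $\mathcal E_{m'}>\kappa h^{j'}$. Since $n-1=j+j'-2$, the theorem follows. ∎

## 4 Proof of the Main Results

### 4.1 The lower bounds

In the plane, Theorem 3.1 with $(j,j')=(1,2)$ says that
$$\mathcal E_m\ge c\,(mm')^{-1}\quad\text{or}\quad\mathcal E_{m'}\ge c\,(mm')^{-2}.\tag{4.1}$$
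The choices $m'=m$ and $m'=m^2$ give parts (b) and (c) of Theorem 1.1. The choice $m=N_\Psi(\epsilon)$, $m'=N_\Psi(\epsilon^2)$ gives the first half of Theorem 1.2.

For Theorem 1.3(a), take $(j,j')=(1,d)$ and $m'=m^d$. For parts (b) and (c), take $j=j'=\lceil d/2\rceil$ and $m'=m$.

### 4.2 The fixed frames

We prove Theorem 1.1(d) and the upper bound in Theorem 1.3(a) together. Let $d\ge2$, $L_\lambda=\lambda^{-1/(d+1)}$ and $a=(d+1)/(d-1)$. This choice gives $n_j=\lambda^{j/a}$ for every $j$. The coefficients of the lowest layer of (1.2) decay like $e^{-c|k|^{2/3}}$. They have size $(1,1)$, and from now on we count them as the remainder for $\lambda=1$.

For $\beta>1$ and $p=2/(1+\beta)$, a sequence of size $(n,E)$ obeys
$$\|b\|_p^2\le C_\beta\,n^\beta E.\tag{4.2}$$
Since $H\le\nu$, the sequence (2.4) has
$$n^\beta E\le\nu^{d\beta+d-2-2r}\lambda^{j(\beta/a-1)}.$$
Now $da+d-2=2d+2/(d-1)<2r$. So for $\beta$ near $a$ we may sum over $\nu$, using the subadditivity of $\|\cdot\|_p^p$. The resulting sequences $b^{\lambda,j}$ obey $\|b^{\lambda,j}\|_p^2\le C\lambda^{j(\beta/a-1)}$.

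Fix $j$. Sum over $\lambda^j\le m^a$ using a fixed $\beta$ slightly above $a$, and over $\lambda^j>m^a$ using a fixed $\beta$ slightly below $a$. Both series are geometric. Each sum $b$ has $\|b\|_p^2\le Cm^{\beta-a}$, and so $T_m(b)\le Cm^{-a}$ by (1.1).

The sum of the remainders obeys the same bound, by (4.2) with $\beta=a$, because $da<2r$. Altogether $T_{(2d+1)m}(\Psi f)\le Cm^{-a}$. ∎

### 4.3 Allocating the terms

Define the *cost* of a sequence of size $(n,E)$ at accuracy $\epsilon$ to be $n\min(1,E/\epsilon)$.

**Lemma 4.1** *Let $\Psi$ be a frame (1.2), $f\in\mathcal F^r$, $0<\epsilon\le1$ and $M\ge1$. Suppose that all sequences given by Theorem 2.1 for $\lambda\le1/\epsilon$ have cost at most $M$. Then $T_m(\Psi f)\le C\epsilon$ for $m\ge CM\log^{2d+6}(2/\epsilon)$.*

**Proof of Lemma.** We may assume that $\ell=\log(1/\epsilon)$ is large. We have $\|f(\cdot+y)-f\|_2^2\le C|y|$, and therefore $\int_{|\xi|>t}|\hat f|^2\le C/t$. So the layers $\lambda>1/\epsilon$ have total energy at most $C\epsilon$.

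There remain $O(\ell^2)$ sequences, each with $E\le1$ and $n\le\lambda^d\le\epsilon^{-d}$. Give each of them $m_0=\lceil M\ell^{2d+4}\rceil$ terms. By (1.1) and (2.3),
$$T_{m_0}(b)\le\Gamma_pE\,(\Gamma_pn/m_0)^{2/p-1}.$$
If $n\le M$, take $p=1/\ell$. Then $\Gamma_p\le C\ell^{2d}$, and
$$T_{m_0}(b)\le C\ell^{2d}(C\ell^{-4})^{2\ell-1}\le\epsilon\,\ell^{-4}.$$
If $n>M$, then $nE\le\epsilon M$. Take $2/p=2+1/\ell$. Then $\Gamma_p\le C\ell^d$ and $(\Gamma_pn)^{1/\ell}\le C$, so
$$T_{m_0}(b)\le C\Gamma_p^2\,nE/m_0\le C\epsilon\,\ell^{-4}.$$
Adding the square roots of these $O(\ell^2)$ bounds, as (1.1) allows, proves the lemma. ∎

Three facts make the costs easy to check. They follow directly from Theorem 2.1.

1. A remainder has cost at most $\epsilon^{-d/(2r)}$.
2. A sequence (2.4) with $H=1$ has $n=n_j$, $E\le\lambda^{-j}$ and $nE\le L^{2j-d-1}/\lambda$.
3. A sequence (2.4) with $H>1$ has $n\le\lambda^d$ and $nE=H^{2q-2r}L^{2r+2j-d-1}/\lambda\le L^{d+3}/\lambda$.

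### 4.4 Choosing the lengths

**Proof of Theorem 1.1(a).** Put $M=2^s$ and $\epsilon=M^{-\min(r,4)}$. The remainders cost at most $\epsilon^{-1/r}\le M$.

Let $H=1$. For edges, $n_1=1/L\le M$. For corners, $n_2=\max(1,\lambda/M)$, and
$$(\lambda/M)\min(1,\lambda^{-2}/\epsilon)\le\epsilon^{-1/2}/M\le M.$$
If $H>1$, then $\lambda>1/L$, so $L=1/M$ and $nE\le M^{-5}\le\epsilon M$. All costs are at most $M$, and Lemma 4.1 applies. ∎

**Proof of the converse in Theorem 1.2.** Take $1/L_\lambda=\min(\lambda,N(1/\lambda))$. Since $g=1$, we have $H=1$ and the remainders have bounded cost. Let $\lambda\le1/\epsilon$. Then $n_1\le N(1/\lambda)\le N(\epsilon)$.

For corners, either $n_2=1$ or $n_2=\lambda/N(1/\lambda)$. Consider the second case. If $\lambda\le\epsilon^{-1/2}$, the hypothesis gives $n_2\le N(\lambda^{-2})\le N(\epsilon)$. If $\lambda>\epsilon^{-1/2}$, the cost is at most
$$\frac1{\epsilon\lambda N(1/\lambda)}\le\frac{\epsilon^{-1/2}}{N(\epsilon^{1/2})}\le N(\epsilon).$$
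Lemma 4.1 applies with $M=CN(\epsilon)$. ∎

**Proof of the upper bound in Theorem 1.3(c).** Write $d=2J$ with $J\ge2$. For $\Lambda\ge2$, put $\epsilon=\Lambda^{-J}$, $M=\Lambda^{J-1}$, and
$$L_\lambda=\begin{cases}\lambda^{-1/2},&\lambda\le\Lambda^{2/3},\\ \min(1,\lambda/\Lambda),&\lambda>\Lambda^{2/3}.\end{cases}$$
The remainders cost at most $\Lambda^{J/2}\le M$. For each of the other sequences, we show that $n\le M$ or $nE\le\epsilon M=1/\Lambda$.

First let $H=1$. There are three cases.

- If $\lambda\le\Lambda^{2/3}$, then $n_j=\lambda^{(d-1)/2}\le\Lambda^{(2J-1)/3}\le M$.
- If $\Lambda^{2/3}<\lambda<\Lambda$ and $j\le J$, then $\lambda L^2\ge1$. Hence $n_j=n_J(\lambda L^2)^{j-J}\le n_J=\lambda^{J-2}\Lambda\le M$.
- Otherwise $\lambda>\Lambda^{2/3}$, and $j>J$ or $L=1$. Hence $nE\le L/\lambda\le1/\Lambda$.

Now let $H>1$. If $\lambda\ge\Lambda^{2/(d+5)}$, then $nE\le L^{d+3}/\lambda\le1/\Lambda$. If not, then $n\le\Lambda^{2d/(d+5)}\le M$.

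Since $\epsilon=M^{-d/(d-2)}$, Lemma 4.1 gives the result when $M$ is a small multiple of $m/\log^{2d+6}m$. ∎

## 5 Discussion

### 5.1 Orthonormal bases

The gain from tuning does not come from redundancy.

**Corollary 5.1** *Let $d=2$ and $r\ge4$. For each $m\ge2$ there is an orthonormal basis whose best $m$-term squared error on $\mathcal F^r$ is at most $C(\log m)^{40}m^{-4}$. No single orthonormal basis has worst-case squared error $o(m^{-3})$.*

**Proof of Corollary.** The second claim follows from Theorem 1.1(c). The first is a dilation argument in the manner of Naimark. The class $\mathcal F^r$ has bounded support and a uniform $L_2$ modulus of continuity, so it is precompact. It therefore lies within distance $m^{-2}$ of a finite-dimensional space $V$. The restriction of $\Psi_s$ to $V$ is an isometry into $\ell_2$, and extends to a unitary map $\mathcal U:L_2\to\ell_2$. This is the coefficient map of an orthonormal basis, and $\|\mathcal Uf-\Psi_sf\|_2\le2m^{-2}$ on $\mathcal F^r$. Now apply Theorem 1.1(a) with $2^s\asymp m/\log^{10}m$. ∎

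We make no claim that these bases are localized.

### 5.2 The original monoscale frame

The exponent $4$ is also reached by the construction of [2, Section 3], once its coarse layer is written in wavelets.

Let $w\in C_c^\infty(\mathbb R^2)$ be real and supported in a square $Z$, with $\sum_kw(x-k)^2=1$. Take a ridgelet frame of $L_2(Z)$ with elements $\lambda^{1/2}\psi(\lambda\,\omega\cdot x-k)$. Here $\lambda\ge1$ is dyadic, $k\in\mathbb Z$, and the directions are equispaced with step proportional to $1/\lambda$. We assume that $\hat\psi$ is a window vanishing near $0$. The frame may also include the translates of finitely many ridge functions with Schwartz profiles. Their coefficients decay rapidly and affect none of the estimates below.

Let $w_Q\psi_{Q,\alpha}$ be the windowed ridgelets transported to the dyadic squares $Q$ of side $L=2^{-s}$. Let $P_s$ be the projection onto the space $V_s$ of a tensor Daubechies multiresolution. The frame $\Psi_s^{\rm o}$ consists of the wavelet basis of $V_s$ and the functions $(I-P_s)(w_Q\psi_{Q,\alpha})$. Its frame bounds do not depend on $s$ [2].

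**Proposition 5.2** *Let $r\ge4$ and $0<\eta<1$. Suppose the wavelets are of class $C^{2N+1}$ for an integer $N\ge3/\eta$. Then $T_m(\Psi_s^{\rm o}f)\le C2^{-4s}$ for $f\in\mathcal F^r$ and $m\ge C2^{(1+\eta)s}$, where $C$ is independent of $s$ and $f$.*

**Proof of Proposition.** We begin with two estimates at unit scale, for a real $\gamma\in C^{2N+1}$ supported in $Z$.

*A straight edge* (compare [3]). Let $\Pi$ be a half-plane whose boundary has unit direction $v$ and passes through a point $x_0$ with $|x_0|\le C$. Put $\Phi(\xi)=e^{ix_0\cdot\xi}\,\widehat{\gamma1_\Pi}(\xi)$. The fields $v\cdot\nabla$ and $(x-x_0)\cdot\nabla$ annihilate $1_\Pi$, and the product of $1_\Pi$ with a $C_c^1$ function has bounded variation. Hence
$$|(\xi\cdot\nabla)^l\Phi(\xi)|\le C|\xi|^{-1}(1+|v\cdot\xi|)^{-N},\qquad0\le l\le N.$$
The ridgelet coefficient of $\gamma1_\Pi$ equals
$$\frac{\lambda^{1/2}}{2\pi}\int\Phi(\lambda t\omega)\,\overline{\hat\psi(t)}\,e^{it(k-\lambda\omega\cdot x_0)}\,dt.$$
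After $N$ integrations by parts, it is bounded by
$$C\lambda^{-1/2}(1+\lambda|v\cdot\omega|)^{-N}(1+|k-\lambda\omega\cdot x_0|)^{-N}.$$
The coefficients are thus bounded in $\ell_{2/(N+1)}$, and $T_m\le Cm^{-N}$. Taking $\Pi\supset Z$ covers $\gamma$ itself.

*A corner.* Split $\psi$ into its positive and negative frequency parts. Multiply the ridgelets by a function $\phi$ as in Section 2.3, and divide $\gamma$ by $\phi$. Each layer then becomes two families of $(\lambda,1)$-plates, with locations $(\pm k,0)$. For any triangle $K$, apply Theorem 2.1 to $K\cap Z$ with $L=1$ and smoothness $4$. The sizes are $(\lambda^2,\lambda^{-8})$, $(\nu^2,\nu^{-8}\lambda^{-1})$ and $(\nu\lambda,\nu^{-9}\lambda^{-2})$. For $1<\beta<2$, the bounds (4.2) decay geometrically in $\lambda$ and $\nu$. So the coefficients of $\gamma1_K$ obey $T_m\le C_\beta m^{-\beta}$.

*The coarse layer.* Let $f=g1_K$. Keep the basis elements whose support meets $\partial K$, and those of level at most $s/2$ whose support meets $K$. There are $O(2^s)$ of them. At a level $i>s/2$, the other nonzero coefficients number $O(2^{2i})$ and are $O(2^{-5i})$. Their total energy is $O(L^4)$.

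*The fine layer.* On the support of $w_Q$, the function $(I-P_s)f$ depends only on the values of $f$ in an open square $Q^*$ of side $CL$. Replacing $g$ there by its affine Taylor polynomial changes $(I-P_s)f$ by $O(L^2)$. The total energy of these changes is $O(L^4)$. What remains vanishes unless $Q^*$ meets $\partial K$.

Rescale such a square to unit size, which extracts a factor $L$ from the coefficients. The windowed term coming from $P_s$ is then bounded in $C^{2N+1}$. There are two cases.

- If $Q^*$ contains no vertex, then on $Q^*$ the function $1_K$ is a constant plus at most three indicators of half-planes. Keeping $CL^{-\eta}$ terms leaves energy at most $CL^{2+\eta N}\le CL^5$. There are $O(1/L)$ such squares.
- If $Q^*$ contains a vertex, keep $CL^{-1-\eta}$ terms and take $\beta=2/(1+\eta)$. This leaves energy at most $CL^4$. There are $O(1)$ such squares.

In all, $CL^{-1-\eta}$ terms leave energy at most $CL^4$. ∎

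The base scale here is much finer than in [2]. It has $2^s$ close to $m$, whereas [2] takes $2^s$ of order $\sqrt m$.

### 5.3 Statistical estimation

In white noise of known level $\sigma$, the basis may be chosen according to $\sigma$. The benchmark for thresholding in an orthonormal basis is the ideal risk $\sum_i\min(|\langle f,\psi_i\rangle|^2,\sigma^2)$ of [8], which is at most $m\sigma^2+T_m(\Psi f)$. For $d=2$ and $r\ge4$, Corollary 5.1 with $m\asymp\sigma^{-2/5}$ gives an ideal risk of order $\sigma^{8/5}$, up to a logarithmic factor.

Now fix a basis, and suppose its ideal risk at $\sigma=m^{-2}$ is at most $\theta\sigma^{3/2}$ for all triangles, with $\theta\le1$. Then at most $m$ coefficients exceed $\sigma$, so $\mathcal E_m\le\theta m^{-3}$. By Theorem 1.1(c), the worst-case ideal risk of every fixed basis is therefore at least $c\sigma^{3/2}$ along a sequence $\sigma\to0$.

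### 5.4 Refinements

Tuning has a price at smaller values of $m$. If a planar frame has $\mathcal E_m\le\Theta m^{-4}$, then (4.1) forces $\mathcal E_k\ge c/(km)$ for all $1\le k\le c\,m/\sqrt\Theta$. So the error of a frame that is nearly optimal at $m$ falls from at least about $m^{-2}$ to about $m^{-4}$ while the number of terms grows by only a logarithmic factor.

We have not tried to optimize the logarithmic factors, and we do not know whether they can be removed. Finally, for redundant frames our lower bounds concern partial sums of the canonical expansion. They do not restrict adaptive methods which recompute the coefficients for each image.
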